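# An asymptotically efficient AIC for growing models with singularities and boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Among linear models, the Akaike information criterion (AIC) is asymptotically efficient: under growth conditions, the model it selects predicts as well as the best candidate. Boundaries can destroy this property, both for the AIC and for the generalized AIC with an estimated generating parameter. We introduce a criterion whose penalty is found by exchanging some observations for draws from a pilot density estimate and refitting. For i.i.d. data, models with bounded log-likelihood ratios and a uniformly accurate pilot, we bound its error as an estimate of the realized Kullback–Leibler loss of the full-sample maximum likelihood estimate, and we prove an oracle inequality. The models need not be smooth, convex, identifiable or correctly specified. We deduce asymptotic efficiency for multinomial data with polynomially growing expected counts, and for data with a positive Hölder density on a cube. This holds among polynomially many models with polynomially bounded likelihood ratios, provided the best model has polynomially growing risk and metric entropy at most a polylogarithmic multiple of that risk. An example shows that divergence of the best risk is not by itself sufficient, whatever the selection rule.

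## 1. Introduction

Information criteria are meant to find the candidate model whose fitted distribution is closest to the generating distribution. For a model with $k$ parameters, log-likelihood $\ell$ and maximum likelihood estimate (MLE) $\widehat\theta_n$, the criterion of Akaike [1] is
$$
\mathrm{AIC}=-2\ell(\widehat\theta_n)+2k .
$$
It has two classical justifications. The first is that, for a correctly specified regular model, it is asymptotically unbiased for a Kullback–Leibler target. The second, due to Shibata [19] and Li [13] for linear regression, is *asymptotic efficiency*: the selected model performs as well, to first order, as the best candidate. Only the second concerns the outcome of the selection.

Mitchell, Allman and Rhodes [14] restored the first property at singularities and boundaries. Their generalized AIC (AICg) replaces $k$ by an effective number of parameters, which depends on the unknown generating parameter. They propose several ways of estimating it, the simplest being to insert the MLE. This leaves open whether a criterion computed from the data can have the second property. Example 2.1 shows that neither the AIC nor the plug-in AICg does.

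We construct such a criterion, the *replacement AIC* (AICr). Consider $K$ models with bounded log-likelihood ratios, and suppose the generating density can be estimated uniformly to relative accuracy of order $\eta$. Let $L_j$ be $n$ times the Kullback–Leibler loss of the MLE in model $j$, let $R_j=\mathbb E L_j$, and let $H_j$ be the metric entropy of that model. Theorem 4.2 shows that the model $\hat\jmath$ selected by the AICr satisfies
$$
\mathbb E L_{\hat\jmath}\le \min_j\big\{(1+C\eta)R_j+C\eta H_j\big\}+C\eta^{-7}\log^4(Kn).
$$
Both sides refer to ordinary MLEs computed from all $n$ observations. The risk $R_j$ is exact, so it includes every effect of the geometry near the generating distribution. The underlying result, Theorem 3.2, needs no entropy condition. Its error bound involves the effective number of parameters instead.

Sharp oracle inequalities for linear models and regressograms were proved by Birgé and Massart [6] and Arlot [2]. For general models, the penalties of Barron, Birgé and Massart [4] give a constant multiple of the sum of approximation error and worst-case complexity. Bellec and Zhang [5] treat Lipschitz estimators of a Gaussian mean through Stein's formula. For a nonconvex model, however, the MLE can jump, and Stein's risk estimate can be biased [10]. Likelihood cross-validation matches the best estimator fitted to the smaller training sample [21], and the guarantee for the refitted estimator in [12] assumes stability. The widely applicable information criterion [22] allows singular models, but assesses the Bayes predictive distribution. We know of no published efficiency theorem for the full-sample MLE that leaves the geometry and stability of the models unrestricted.

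The form of the AICr has several precedents. Penalties based on perturbed data go back to Breiman [8] and Ye [23]; see also [18], and [15] for an exactly unbiased version at an elevated noise level. Bootstrap likelihood ratios are used as penalties in [9, 20]. Our proof also uses the idea, from sample amplification [3], that a few draws from an estimated density are hard to detect once shuffled into a real sample. The main new step is a comparison inequality, Lemma 3.3, which bounds the loss of the actual MLE however unstable it is.

Section 2 sets out notation, assumptions and examples. Section 3 defines the AICr and proves the main theorem and the oracle inequality. Section 4 constructs a pilot and proves efficiency. Section 5 discusses computation and a limit that applies to every selection rule.

## 2. Definitions, assumptions and models

### 2.1 Definitions

Let $X_1,\dots,X_n$, with $n\ge4$, be i.i.d. with distribution $P_0$ and density $p_0>0$. We write $Qg=\int g\,dQ$. A *model* is a family of densities $\{p_\theta:\theta\in\Theta\}$, which need not contain $p_0$. Put
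$$
f_\theta=\log(p_\theta/p_0),\qquad \mathrm{KL}(\theta)=-P_0f_\theta,\qquad \ell(\theta)=\sum_{i\le n}\log p_\theta(X_i),\qquad \ell_0=\sum_{i\le n}\log p_0(X_i).
$$
For a finite sample $S$, let $U(S)=\max_\theta\sum_{x\in S}f_\theta(x)$.

Let $\widehat\theta_m$ be the MLE from $m$ observations. The *loss*, the *risk* and the *effective number of parameters* are
$$
L=n\,\mathrm{KL}(\widehat\theta_n),\qquad R(m)=m\,\mathbb E\,\mathrm{KL}(\widehat\theta_m),\qquad k_e(m)=\mathbb E\,U(X_1,\dots,X_m)+R(m).
$$
Up to a term common to all models, $2R(n)$ is the target of [14], and $2k_e(n)$ is the exact bias correction that the AICg approximates. For models $\Theta_1,\dots,\Theta_K$ we add a subscript $j$, and write $R_j=R_j(n)$. A selection rule $\hat\jmath$ is *asymptotically efficient* if
$$
\limsup_{n\to\infty}\ \mathbb E L_{\hat\jmath}\big/\min_jR_j\le1 .
$$

The *entropy* $H\in[1,\infty]$ of a model is the least number in this range such that at most $e^H$ of the functions $f_\theta$ approximate all the others to within $1/n$ in the supremum norm.

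### 2.2 Assumptions

Split the indices into halves $I_1,I_2$ of sizes $N_1=\lfloor n/2\rfloor$ and $N_2=\lceil n/2\rceil$. For $h=1,2$, a *pilot* $\widetilde p_h$ is a density computed from the observations outside $I_h$. Fix $0<\eta\le1/4$.

**Assumption 1.** Each model has a measurable MLE for every finite sample. It also has a countable subfamily such that each of its densities is a pointwise limit of a sequence from that subfamily.

**Assumption 2.** There is $M\ge1$ with $|f_\theta|\le M$ for every $\theta$ in every model.

**Assumption 3.** There is a number $D$ such that, for $h=1,2$, the event
$$
G_h=\Big\{\sup_x|\widetilde p_h(x)/p_0(x)-1|\le\eta,\quad nP_0(\widetilde p_h/p_0-1)^2\le D\Big\}
$$
has probability at least $1-1/n$.

The criterion does not use $D$. Pilots satisfying Assumption 3 are constructed in Section 4.

Throughout, $C$ denotes a quantity bounded by a universal polynomial in $M$, which may change between appearances. We often use $e^y\le1+y+y^2$ for $y\le1$. Since $e^y-1-y\ge y^2/(2+M)$ for $y\ge-M$, and $P_0e^{f_\theta}=1$,
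$$
P_0f_\theta^2\le3M\,\mathrm{KL}(\theta).\tag{1}
$$

**Example 2.1 (Many coins).** We take $k=\lfloor n^{1/3}\rfloor$ copies of the coin in [14, Example 2.1]. An observation consists of a uniformly chosen coin and the result of tossing it. All the coins are fair. In $\Theta_1$ each probability of heads ranges over $[1/2,3/4]$. The model $\Theta_2$ is a single distribution, in which the coins have a common bias chosen so that $2R_2=0.7k$.

Let $z_i$ be the number of heads minus the number of tails for coin $i$, divided by the square root of its number of tosses. With probability $1-O(n^{-2})$, every coin is tossed $(1+o(1))n/k$ times and has $|z_i|\le\log n$. On that event Taylor expansion shows that, for $\Theta_1$, both $2L_1$ and $2\ell(\widehat\theta_n)-2\ell_0$ equal $(1+o(1))\sum_i(z_i)_+^2$. Given the numbers of tosses, the $z_i$ are independent, symmetric and asymptotically standard normal, with unit variance and bounded fourth moments. Hence both quantities are $k/2+o_P(k)$, and $2R_1\sim k/2$.

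The AIC penalty for $\Theta_1$ is $2k$. By [14, Proposition 4.1], the AICg penalty is $\sum_i2\Phi(\mu_i)$, where $\Phi$ is the standard normal distribution function and $\mu_i$ is the standardized distance to the boundary. Inserting the MLE gives $5k/4+o_P(k)$, because $\mathbb E\,\Phi(z_+)=5/8$ for standard normal $z$.

After adding $2\ell_0$, the two criteria therefore score $\Theta_1$ at $1.5k$ and $0.75k$ respectively, and both score $\Theta_2$ at $0.7k$, up to $o_P(k)$. Both select $\Theta_2$ with probability tending to one, although $R_2/R_1\to1.4$.

### 2.3 Example models

Suppose $\Theta$ is a closed subset of $[0,1]^k$, and $\|f_\theta-f_{\theta'}\|_\infty\le n^A\|\theta-\theta'\|_\infty$ for a fixed $A$. Then Assumption 1 holds and $H=O(k\log n)$, whatever the singularities and boundaries of the model.

This covers latent class models and multinomial phylogenomic models whose cell probabilities are at least $n^{-A}$ and have polynomially bounded derivatives. It also covers finite mixtures on a cube under the analogous bounds.

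## 3. The replacement AIC

**Definition 3.1 (AICr).** Fix $\lambda>0$. For $h\in\{1,2\}$ and a power of two $r$ with $1\le r\le N_h/2$, perturb the full sample as follows.

1. Delete $r$ observations chosen uniformly at random from $I_h$.
2. Add a Poisson number, with mean $r'=(1+3\eta)r$, of independent draws from $\widetilde p_h$.

Let $\ell^*$ be the log-likelihood of the perturbed sample, and let $\mathbb E^*$ be expectation over the perturbation. Define
$$
\Pi_{h,r}=\mathbb E^*\Big\{\max_\theta\ell^*(\theta)-\ell^*(\widehat\theta_n)\Big\},\qquad
\widehat k=\sum_{h=1}^2\min_r\frac{N_h}{r}\big(\Pi_{h,r}+\lambda\big),
$$
$$
\mathrm{AICr}=-2\ell(\widehat\theta_n)+2\widehat k .
$$

For orientation, the usual quadratic approximation for a regular model gives $\Pi_{h,r}\approx(r+r')k/(2n)$. Thus $\widehat k\approx(1+3\eta/2)k$ when $k$ is much larger than $\lambda$.

Since $\ell_0$ is common to all models, minimizing the AICr is the same as minimizing
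$$
\widehat L=\tfrac12\mathrm{AICr}+\ell_0 .
$$

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\lambda\ge2M\eta^{-1}\log n$. For a given model, put*
$$
\Gamma=D+\log^2n+\max_{n/2\le m\le2n}\{R(m)+k_e(m)\}.
$$
*Then*

*(a)* $\ \mathbb P\big(G_1\cap G_2\cap\{\widehat L<(1-3\eta)L\}\big)\le10\sqrt n\,e^{-\eta\lambda/M}$;

*(b)* $\ \mathbb E|\widehat L-L|\le C\big(\eta\Gamma+\lambda\Gamma^{3/4}\big)$.

Part (a) says that the criterion is very unlikely to underestimate the loss appreciably, however complex the model. Because $\mathbb E(\widehat L-L)=\mathbb E\widehat k-k_e(n)$, part (b) also bounds the bias of $\widehat k$ as an estimate of the effective number of parameters.

The proof uses two lemmas. The first is related to the concentration inequalities for suprema in [16, 17]. It absorbs the fluctuation of a supremum into a small increase of intensity, so that no complexity term appears.

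**Lemma 3.3.** *Let $(a_\theta,f_\theta)$ be a countable family, with the numbers $a_\theta$ bounded and $|f_\theta|\le M$. Let $c>0$, and let $\xi,\widetilde\xi$ be Poisson processes with finite intensities satisfying $e^{cM}\nu\le\widetilde\nu$. Put $\psi_\theta=\nu(e^{cf_\theta}-1)/c$. Then*
$$
\frac1c\log\mathbb E\exp\Big(c\sup_\theta\{a_\theta+\xi f_\theta-\psi_\theta\}\Big)\le\mathbb E\sup_\theta\{a_\theta+\widetilde\xi f_\theta-\widetilde\nu f_\theta\}.
$$

*Proof.* By monotone convergence we may take the family finite, and regard $a,f,\psi$ as vectors. We may also replace the maximum by $\sigma(y)=\beta^{-1}\log\sum_\theta e^{\beta y_\theta}$, and let $\beta\to\infty$ at the end.

For $0\le t\le1$, let $\xi_t$ and $\widetilde\xi_t$ be Poisson processes with intensities $t\nu$ and $(1-t)\widetilde\nu$. Define
$$
\Psi(t,z)=\mathbb E\,\sigma\big(a+z-t\psi+\widetilde\xi_tf-(1-t)\widetilde\nu f\big),\qquad w(t)=\mathbb E\,e^{c\Psi(t,\xi_tf)} .
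$$
We must show that $w(1)\le w(0)$.

The function $\Psi$ is convex in $z$, and $\pi=\nabla_z\Psi$ is a probability vector. Put
$$
\bar f=\sum_\theta\pi_\theta f_\theta,\qquad g(x)=\Psi(t,z+f(x))-\Psi(t,z).
$$
Then $\bar f\le g\le M$. If $\phi$ grows at most exponentially in the number of points, differentiating the Poisson series gives
$$
\frac{d}{dt}\mathbb E\phi(\xi_t)=\mathbb E\int\{\phi(\xi_t+\delta_x)-\phi(\xi_t)\}\,d\nu(x).
$$
Applying this to each of the two processes, with $z=\xi_tf$ in the second identity,
$$
\partial_t\Psi=\widetilde\nu(\bar f-g)-\sum_\theta\pi_\theta\psi_\theta,\qquad w'(t)=\mathbb E\,e^{c\Psi}\big\{c\,\partial_t\Psi+\nu(e^{cg}-1)\big\}.
$$
Jensen's inequality gives $c\sum_\theta\pi_\theta\psi_\theta\ge\nu(e^{c\bar f}-1)$. The expression in braces is therefore at most
$$
\nu(e^{cg}-e^{c\bar f})-c\,\widetilde\nu(g-\bar f)\le c\,(e^{cM}\nu-\widetilde\nu)(g-\bar f)\le0 .\qquad\square
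$$

The second lemma shows that the effective number of parameters controls the effect of one additional observation. For a finite sample $S$, put
$$
g_S(x)=U(S,x)-U(S),\qquad Z(S)=|P_0g_S|+P_0g_S^2 .
$$
Both are symmetric in $S$, and they satisfy $|g_S|\le M$ and $Z\le2M^2$.

**Lemma 3.4.** *Under Assumptions 1 and 2, let $S=(X_1,\dots,X_m)$ and $J=g_S-f_{\widehat\theta_m}$. Then $0\le J\le2M$, and*
$$
\mathbb E\,P_0J\le\frac{k_e(m)}m,\qquad \mathbb E\,Z(S)\le7M\,\frac{R(m)+k_e(m)}m .
$$

*Proof.* Evaluating the likelihood of $(S,x)$ at $\widehat\theta_m$ shows that $J\ge0$. The upper bound follows from Assumption 2.

Let $u_m=\mathbb EU(S)$. If a sample $S'$ of size $m+1$ has MLE $\theta'$, deleting its point $x$ lowers $U$ by at most $f_{\theta'}(x)$. Summing over the points and taking expectations gives $(m+1)(u_{m+1}-u_m)\le u_{m+1}$, that is, $u_{m+1}-u_m\le u_m/m$. Hence
$$
\mathbb EP_0J=u_{m+1}-u_m+R(m)/m\le k_e(m)/m .
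$$
Finally, (1) and $J^2\le2MJ$ give $Z(S)\le7M\{\mathrm{KL}(\widehat\theta_m)+P_0J\}$. $\square$

*Proof of Theorem 3.2.* Fix $h$, and write $I,N,\widetilde P$ for its half, the size of that half and its pilot distribution. Let $\mathcal F$ be generated by the observations outside $I$, so that $\widetilde P$ and $G_h$ are $\mathcal F$-measurable. Write $\mathbb E'Y=\mathbb E(Y\mathbf 1_{G_h})$, and put
$$
\widehat f=f_{\widehat\theta_n},\qquad\widehat{\mathrm{KL}}=\mathrm{KL}(\widehat\theta_n),\qquad U=U(X_1,\dots,X_n).
$$
Let $U^*$ be the value of $U$ for the perturbed sample. The $\mathbb E^*$-mean of the sum of $\widehat f$ over that sample is $U-\frac rN\sum_{i\in I}\widehat f(X_i)+r'\widetilde P\widehat f$. Therefore
$$
Y_r:=-\sum_{i\in I}\widehat f(X_i)+\frac Nr\Pi_{h,r}=\frac Nr\big(\mathbb E^*U^*-U-r'\widetilde P\widehat f\,\big).\tag{2}
$$
We have $\widehat L=\widehat L^{(1)}+\widehat L^{(2)}$, where $\widehat L^{(h)}=\min_r(Y_r+N\lambda/r)$. Since $0\le\Pi_{h,r}\le2M(r+r')$, and the largest permitted $r$ exceeds $N/4$,
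$$
-MN\le\widehat L^{(h)}\le7MN+4\lambda .\tag{3}
$$

**Part (a).** Fix $r$ and a set $A\subset I$ of size $r$. Condition on the observations outside $A$, and suppose $G_h$ holds. We apply Lemma 3.3 with
$$
c=\eta/M,\qquad\nu=rP_0,\qquad\widetilde\nu=r'\widetilde P,\qquad a_\theta=\sum_{i\notin A}f_\theta(X_i)+r'\widetilde Pf_\theta .
$$
Its hypothesis holds because $e^\eta\le(1+3\eta)(1-\eta)$. Assumption 1 and bounded convergence reduce the suprema to countable ones. The right side of the lemma is $V_A=\mathbb E^*(U^*\mid A\text{ is deleted})$. By (1),
$$
\psi_\theta\le r(P_0f_\theta+cP_0f_\theta^2)\le-r(1-3\eta)\mathrm{KL}(\theta).
$$

The process $\xi$ has exactly $r$ points with probability at least $1/(e\sqrt r)$. Given that event, its points are distributed as $(X_i)_{i\in A}$. Restrict the expectation on the left of the lemma to this event, and bound the supremum below by its value at $\widehat\theta_n$. This gives
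$$
\mathbb E'\exp\Big(c\big\{U+r'\widetilde P\widehat f+r(1-3\eta)\widehat{\mathrm{KL}}-V_A\big\}\Big)\le e\sqrt r .
$$
Averaging over $A$, and using Jensen's inequality and (2),
$$
\mathbb E'\exp\Big(\frac{cr}N\big\{(1-3\eta)N\widehat{\mathrm{KL}}-Y_r\big\}\Big)\le e\sqrt r .
$$
So the probability that $G_h$ holds and $Y_r+N\lambda/r<(1-3\eta)N\widehat{\mathrm{KL}}$ is at most $e\sqrt r\,e^{-c\lambda}$. The sum of $e\sqrt r$ over both halves and all permitted $r$ is at most $10\sqrt n$. This proves (a).

**Part (b).** By (3) we may assume $n\ge100$. Put $\gamma=\min(\Gamma,n)$, so that $\gamma\ge\log^2n$. Let $r$ be the largest power of two not exceeding $N\gamma^{-3/4}$, and put $\delta=r/N$. Then
$$
\tfrac12\gamma^{-3/4}<\delta\le\gamma^{-3/4},\qquad n^{1/4}/6\le r\le N/8 .
$$
Let $s=\widetilde p_h/p_0-1$ and $\chi^2=P_0s^2$. We have $P_0s=0$, and on $G_h$ we have $|s|\le\eta$ and $n\chi^2\le\gamma$. For i.i.d. samples of any size between $n/2$ and $2n$,
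$$
\mathbb E\,\mathrm{KL}(\widehat\theta_m)+\mathbb EP_0J+\mathbb EZ\le C\gamma/n .\tag{4}
$$
This follows from Lemma 3.4 if $\gamma=\Gamma$, and from boundedness if $\gamma=n$.

We now compute $\mathbb E'Y_r$. Let $S_{a,b}$ consist of the observations outside $I$, together with $a$ draws from $P_0$ and $b$ draws from $\widetilde P$, independent given $\mathcal F$. Put $u(a,b)=\mathbb E'U(S_{a,b})$. If $T$ is Poisson with mean $r'$, then (2) gives
$$
\mathbb E'Y_r=\delta^{-1}\{\mathbb Eu(N-r,T)-u(N,0)\}-(1+3\eta)N\,\mathbb E'\widetilde P\widehat f .\tag{5}
$$

*Step 1: increments of $u$.* Let $N-4r\le a\le N$ and $0\le b\le4r$, and work on $G_h$. Put the $a+b$ draws in random order. Their density with respect to $P_0^{a+b}$ is then the average of $\prod_{i\in A}(1+s(x_i))$ over sets $A$ of size $b$. Call this density $\Lambda$. Maclaurin's inequality [11] bounds such an average by the $b$th power of the mean of the numbers $1+s(x_i)$. Hence
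$$
\Lambda\le\exp\Big(\frac b{a+b}\sum_is(x_i)\Big).
$$
Let $\omega=\log n$. Since $a+b\ge N/2$, we have $\omega b|s|/(a+b)\le2\omega\delta\le1$. It follows that
$$
\mathbb E(\Lambda^\omega\mid\mathcal F)^{1/\omega}\le\exp\Big(\frac{\omega b^2\chi^2}{a+b}\Big)\le\exp(32\,\omega\delta^2\gamma)\le e^{32}.
$$
The size of $S_{a,b}$ lies between $n/2$ and $2n$. By Hölder's inequality, the boundedness of $Z$ and (4),
$$
\mathbb E'Z(S_{a,b})\le C(\gamma/n)^{1-1/\omega}\le C\gamma/n .
$$
The increments $u(a+1,b)-u(a,b)$ and $u(a,b+1)-u(a,b)$ equal $\mathbb E'P_0g_{S_{a,b}}$ and $\mathbb E'\widetilde Pg_{S_{a,b}}$. Cauchy–Schwarz gives $|\widetilde Pg_S|\le Z(S)+\chi^2$. So both increments have absolute value at most $C\gamma/n$ in this range of $(a,b)$. They have absolute value at most $M$ everywhere.

*Step 2: passing to a mixture.* Let $B$ be binomial with parameters $N,\delta$, independent of $T$. Then
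$$
\mathbb E(|B-r|+|T-B|)\le3\eta r+4\sqrt r,
$$
and Chernoff's bound gives $\mathbb P(\max(B,T)>4r)\le2e^{-r}$. By Step 1, with Cauchy–Schwarz on the exceptional event,
$$
\delta^{-1}\big|\mathbb Eu(N-r,T)-\mathbb Eu(N-B,B)\big|\le C\gamma(\eta+r^{-1/2})+Cne^{-r/2}.\tag{6}
$$
The last term is at most $C$, since $r\ge n^{1/4}/6$.

*Step 3: expanding the mixture.* Up to order, the draws in $S_{N-B,B}$ are conditionally i.i.d. with density $p_0(1+\delta s)$. Thus
$$
\mathbb Eu(N-B,B)=\mathbb E'\Big\{U\prod_{i\in I}(1+\delta s(X_i))\Big\}.
$$
Write the product as $1+\delta\Sigma+\rho$, where $\Sigma=\sum_{i\in I}s(X_i)$. On $G_h$ we have $\mathbb E(\rho\mid\mathcal F)=0$ and, since $\delta^2\gamma\le1$,
$$
\mathbb E(\rho^2\mid\mathcal F)=(1+\delta^2\chi^2)^N-1-N\delta^2\chi^2\le(\delta^2\gamma)^2 .
$$
The Efron–Stein inequality [7] bounds a variance by $\sum_i\mathbb E(U-U_i)^2$, for any $U_i$ not depending on $X_i$. Take $U_i$ to be the maximum with $X_i$ deleted. By (4) at sample size $n-1$, $\mathbb E\operatorname{Var}(U\mid\mathcal F)\le C\gamma$. Cauchy–Schwarz now gives
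$$
\big|\delta^{-1}\{\mathbb Eu(N-B,B)-u(N,0)\}-\mathbb E'(U\Sigma)\big|\le C\delta\gamma^{3/2}\le C\gamma^{3/4}.\tag{7}
$$

*Step 4: the linear term.* Let $X'$ be a new draw from $P_0$. Let $g=\widehat f+J$ be the function $g_S$ for the full sample. Given $\mathcal F$, the variable $U+g(X')$ is symmetric in $X'$ and $(X_i)_{i\in I}$. Therefore
$$
\mathbb E'\{(U+g(X'))\Sigma\}=N\,\mathbb E'\{(U+g(X'))s(X')\}=N\,\mathbb E'P_0(sg).
$$
Here $|\mathbb E'\{g(X')\Sigma\}|\le M\sqrt\gamma$. Moreover $P_0(sg)=\widetilde P\widehat f+\widehat{\mathrm{KL}}+P_0(sJ)$, and $|P_0(sJ)|\le\eta P_0J$ on $G_h$ because $J\ge0$. By (4),
$$
\big|\mathbb E'(U\Sigma)-N\,\mathbb E'(\widetilde P\widehat f+\widehat{\mathrm{KL}})\big|\le C(\eta\gamma+\sqrt\gamma).\tag{8}
$$

*Conclusion.* We have $|\widetilde P\widehat f|\le\widehat{\mathrm{KL}}+P_0\widehat f^2+\chi^2$, so $N\,\mathbb E'|\widetilde P\widehat f|\le C\gamma$ by (1) and (4). Combining (5)–(8),
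$$
\big|\mathbb E'(Y_r-N\widehat{\mathrm{KL}})\big|\le C(\eta\gamma+\gamma r^{-1/2}+\gamma^{3/4}).
$$
Since $\lambda\ge1/\eta$,
$$
\gamma r^{-1/2}\le\eta\gamma+\frac{\gamma}{\eta r}\le\eta\gamma+\frac{\lambda n}r,\qquad\frac{\lambda n}r\le6\lambda\gamma^{3/4}.
$$
Use $\widehat L^{(h)}\le Y_r+N\lambda/r$ on $G_h$, use (3) off $G_h$, and add the two halves. This gives
$$
\mathbb E(\widehat L-L)\le C(\eta\Gamma+\lambda\Gamma^{3/4}).
$$
Finally, $L-\widehat L\le2Mn$ always. So (a) and Assumption 3 give $\mathbb E(L-\widehat L)_+\le3\eta R(n)+C$. The identity $|y|=y+2(-y)_+$ completes the proof. $\square$

The two parts have different roles in selection. Part (a) is applied to every candidate, and part (b) only to the model with which we compare.

**Theorem 3.5.** *Let $\Theta_1,\dots,\Theta_K$ satisfy Assumptions 1–3 with common pilots, and let $\lambda\ge2M\eta^{-1}\log(Kn)$. If $\hat\jmath$ minimizes the AICr, then*
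$$
\mathbb EL_{\hat\jmath}\le\min_j\Big\{R_j+C\big(\eta\Gamma_j+\lambda\Gamma_j^{3/4}\big)\Big\}.
$$

*Proof.* Fix $j$. By Theorem 3.2(a) and a union bound, $(1-3\eta)L_{\hat\jmath}\le\widehat L_{\hat\jmath}\le\widehat L_j$ outside an event of probability at most $12/n$. On that event, $L_{\hat\jmath}-\widehat L_j\le2Mn$. Hence
$$
(1-3\eta)\mathbb EL_{\hat\jmath}\le\mathbb E\widehat L_j+24M .
$$
Apply Theorem 3.2(b), together with $(1-3\eta)^{-1}\le1+12\eta$ and $R_j\le\Gamma_j$. $\square$

## 4. Applications of the AICr to example models

### 4.1 A pilot built from the candidates

The candidates themselves supply a pilot with small $D$. The only further ingredient is a rough estimate of $p_0$.

**Assumption 4.** From either half of the sample one can compute a density $\bar p$ such that $\sup_x|\log(\bar p(x)/p_0(x))|\le\eta/5$ with probability at least $1-1/(3n)$.

To construct $\widetilde p_h$, use only the observations outside $I_h$.

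1. Split them as evenly as possible into two parts, and fit every model to the first part.
2. Let $\check p$ be the fitted density with the highest likelihood on the second part.
3. At each point, clip $\check p$ to the interval $[e^{-\eta/5}\bar p,\ e^{\eta/5}\bar p]$. Normalize the result.

**Proposition 4.1.** *Under Assumptions 1 and 2, every model satisfies*
$$
\max_{n/2\le m\le2n}\{R_j(m)+k_{e,j}(m)\}\le C(R_j+H_j).
$$
*If Assumption 4 also holds, the pilots above satisfy Assumption 3 with*
$$
D=C\min_j\{R_j+H_j+\log(Kn)\}.
$$

The proof is in Appendix A.

**Theorem 4.2.** *Under Assumptions 1, 2 and 4, with these pilots and $\lambda\ge2M\eta^{-1}\log(Kn)$, the model selected by the AICr satisfies*
$$
\mathbb EL_{\hat\jmath}\le\min_j\big\{(1+C\eta)R_j+C\eta H_j\big\}+C\lambda^4\eta^{-3}.
$$

*Proof.* Proposition 4.1 gives $\Gamma_j\le C(R_j+H_j+\lambda^2)$. Young's inequality gives $\lambda\Gamma_j^{3/4}\le\eta\Gamma_j+\lambda^4\eta^{-3}$. Substitute both in Theorem 3.5. $\square$

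The smallest permitted $\lambda$ gives the inequality in the introduction. Candidates other than the comparison model may have infinite entropy.

### 4.2 Multinomial models and densities on a cube

**Corollary 4.3 (Asymptotic efficiency).** *Fix $A,\kappa>0$, and take $\eta=\exp(-\sqrt{\log n})$ and $\lambda=\eta^{-2}$. Suppose that one of the following holds.*

*(i) The sample space is finite and $n\min_xp_0(x)\ge n^\kappa$. The space and $p_0$ may depend on $n$.*

*(ii) The sample space is a fixed cube, on which $p_0$ is fixed, positive and Hölder continuous.*

*For each $n$, consider at most $n^A$ models satisfying Assumption 1, with all densities between $n^{-A}$ and $n^A$. Suppose that $R^*=\min_jR_j$ is at least $n^\kappa$, and is attained by a model with entropy at most $R^*\log^An$. Then the AICr, with the pilots of Section 4.1, is asymptotically efficient.*

*Proof.* In case (i), take $\bar p$ to be the empirical frequencies; there are at most $n$ cells. In case (ii), take a regular histogram with of order $\sqrt n$ cells. Chernoff's bound and a union bound, with Hölder continuity in case (ii), give uniform relative error $O(n^{-\epsilon})$ for some $\epsilon>0$, with probability $1-O(n^{-2})$. So Assumption 4 holds for large $n$.

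Assumption 2 holds with $M=O(\log n)$, so $C$ is at most a power of $\log n$. Since $\eta$ decreases faster than every negative power of $\log n$, the condition on $\lambda$ holds eventually. Theorem 4.2 then gives $\mathbb EL_{\hat\jmath}\le(1+o(1))R^*+n^{o(1)}$. $\square$

For the models of Section 2.3, the entropy condition holds if the number of parameters of the best model is at most a polylogarithmic multiple of its risk. For comparison, a linear Gaussian model with $k$ parameters always has risk at least $k/2$.

In Example 2.1 we have $R^*\sim k/4$ and $H_1=O(k\log n)$. The AICr is therefore efficient there, while the AIC and the plug-in AICg are not.

## 5. Using the AICr in practice

### 5.1 Computation

The AICr requires likelihood maximization and simulation from the pilots. It does not require the singularities to be located, or a tangent cone or Fisher information to be computed. The minimization over $r$ chooses the size of the perturbation, and the values of $\eta$ and $\lambda$ in Corollary 4.3 depend only on $n$.

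The theorems concern the exact expectations $\Pi_{h,r}$, which would be approximated by simulation. If every AICr value is computed to within $\epsilon$, the proof of Theorem 3.5 shows that its bound increases by at most $4\epsilon$.

### 5.2 A limit on all selection rules

For a fixed number of linear Gaussian models, divergence of the smallest risk is enough for efficiency [13]. For general models some further condition is necessary.

**Proposition 5.1.** *For every $A>0$ there are a finite sample space, a sample size $n$ and two finite models with the following properties. For every $p_0$ in their union, Assumption 2 holds with $M=1$, and $\min(R_1,R_2)\ge A$. Yet every selection rule has $\mathbb EL_{\hat\jmath}\ge A\min(R_1,R_2)$ for some such $p_0$.*

The proof is in Appendix B.

## 6. Discussion

Singularities and boundaries change the amount by which a fitted likelihood overstates predictive accuracy. Under the conditions of Corollary 4.3, that amount can still be estimated well enough for efficient selection, without knowledge of the geometry. The proof never compares $\widehat\theta_n$ with a perturbed MLE, and the two may lie on different components of the model. It compares only maximized likelihoods, which are convex functions of the empirical measure even when the model is not convex.

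The bounds are informative when the risk is large compared with a power of $\log n$. They give no useful guarantee for a fixed, correctly specified trinomial model such as those of [14], whose loss is of constant order. The constants are conservative, and we have not studied numerical performance.

Several questions remain. We do not claim that the exponent $3/4$ is optimal, and there is a wide gap between the sufficient conditions of Corollary 4.3 and the obstruction in Proposition 5.1. Our oracle is the model with the least risk, and comparison with the least realized loss among many models would need a further argument. Very sparse tables, for which no uniformly accurate pilot may exist, are also not covered.

## Appendix A. Derivation of the pilot bound

*Proof of Proposition 4.1.* Take a model with $H<\infty$ and a sample of size $m\in[n/8,2n]$. Put $F(\theta)=\sum_{i\le m}f_\theta(X_i)$ and
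$$
W=\sup_\theta\big\{|F(\theta)+m\mathrm{KL}(\theta)|-\tfrac m2\mathrm{KL}(\theta)\big\}.
$$
For $t=1/(6M)$, inequality (1) gives
$$
P_0e^{\pm t(f_\theta+\mathrm{KL}(\theta))}\le e^{t^2P_0f_\theta^2}\le e^{t\mathrm{KL}(\theta)/2}.
$$
Replacing $f_\theta$ by an approximation within $1/n$ changes the expression in $W$ by at most $5$. A union bound over the approximating functions gives
$$
\mathbb P\{W>5+6M(H+x)\}\le2e^{-x}\qquad(x\ge0).\tag{9}
$$
The definition of $W$ and the inequality $F(\widehat\theta_m)\ge F(\theta)$ imply that
$$
F(\widehat\theta_m)\le W,\qquad m\,\mathrm{KL}(\widehat\theta_m)\le3m\inf_\theta\mathrm{KL}(\theta)+4W.\tag{10}
$$
Since $n\inf_\theta\mathrm{KL}(\theta)\le R(n)$, taking expectations proves the first assertion.

For the second, apply (9) and (10) twice, with $x=\log(6n)$. First apply them on the first part of the data, to a model minimizing $R_j+H_j$. Then condition on that part, and apply them on the second part to the finite model consisting of the $K$ fitted densities. With (1), this shows that with probability at least $1-2/(3n)$,
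$$
nP_0\log^2(\check p/p_0)\le C\min_j\{R_j+H_j+\log(Kn)\}.
$$

Let $q$ be the clipped function before normalization. On the event of Assumption 4, $p_0$ lies in the clipping interval, so
$$
|\log(q/p_0)|\le\min\{|\log(\check p/p_0)|,\ 2\eta/5\}.
$$
Thus $|\log\int q|\le2\eta/5$, and $|\widetilde p_h/p_0-1|\le e^{4\eta/5}-1\le\eta$. Finally,
$$
P_0(\widetilde p_h/p_0-1)^2=\frac{\operatorname{Var}_{P_0}(q/p_0)}{(\int q)^2}\le2P_0\log^2(\check p/p_0).
$$
The three exceptional events have total probability at most $1/n$. $\square$

## Appendix B. Derivation of the lower bound

*Proof of Proposition 5.1.* Write $\bar\Phi=1-\Phi$. Fix $0<\beta<1$, and for large $k$ define $a>0$ by $k\bar\Phi(a)=\beta$. Use $k$ coins, with outcomes $y=\pm1$ and densities
$$
p_\sigma(i,y)=\frac{1+y\sigma_ia\sqrt{k/n}}{2k},\qquad\sigma\in\{-1,1\}^k .
$$
The two models are $\{\prod_i\sigma_i=1\}$ and $\{\prod_i\sigma_i=-1\}$.

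Let $n\to\infty$ with $k$ fixed. Assumption 2 eventually holds with $M=1$, and each incorrectly estimated sign contributes $2a^2+o(1)$ to the loss. Let $Y_i$ be $\sqrt{k/n}$ times the sum of the outcomes of coin $i$. Up to a term not depending on $\sigma$, the log-likelihood is a positive multiple of $\sum_i\sigma_iY_i$. Under $p_\sigma$, the variables $V_i=\sigma_iY_i$ converge jointly to independent $N(a,1)$ variables. Ties have vanishing probability and error counts are bounded, so we may calculate expectations in the limit.

Under the uniform prior on $\sigma$, the Bayes estimate of $\sigma_i$ is $\operatorname{sign}Y_i$. Every estimator therefore makes at least $\beta-o(1)$ sign errors in expectation, for some $\sigma$.

In the model containing $\sigma$, the MLE takes these signs and, if their product is wrong, reverses the one with smallest $|Y_i|$. Consider separately the cases of no, one, and at least two negative $V_i$. In each case, for any $\tau>0$, the number of errors of the MLE is at most
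$$
2\,\#\{i:V_i<-\tau\}+2\,\#\{(i,l):i\ne l,\ V_i<0,\ V_l\le\tau\}.
$$
By log-concavity, $\bar\Phi(a\pm\tau)\le\bar\Phi(a)e^{\mp b\tau}$, where $b=\Phi'(a)/\bar\Phi(a)$. Choose $\tau$ with $e^{-b\tau}=\sqrt\beta$. The expected number of errors is then at most $4\beta^{3/2}$.

This MLE does err when exactly two $V_i$ are negative, an event whose probability tends to $\beta^2e^{-\beta}/2$ as $k\to\infty$. The MLE in the other model always errs. Since $a\to\infty$ with $k$, both limiting risks diverge with $k$.

Every selection rule thus has, for some $\sigma$, risk at least $(1-o(1))/(4\sqrt\beta)$ times $\min(R_1,R_2)$. Choose $\beta$ small, then $k$ large, and then $n$ large. $\square$
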